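# Minimax regression with non-stationary functional data and dependent errors: the price of not observing the regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a regression model whose explanatory variable switches among $m$ unknown laws along an arbitrary, unobserved sequence of regimes. Given the regimes, the explanatory variables are independent, with densities bounded above and below on a space with small-ball exponent $d$. The regression function is $\beta$-Hölder. The errors are Gaussian, with a known covariance matrix satisfying boundedness and homogeneity conditions. For slowly growing $m$, we determine the minimax integrated squared error, modulo additive constants and up to a factor $n^{o(1)}$. When the errors have a spectral density of order $|\omega|^{2\kappa}$ with $\kappa>1/2$, not observing the regimes costs a power of the sample size if and only if $\beta<d/4$. Two regimes are enough to cause such a loss.

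**Keywords:** Non-parametric regression, functional data, non-stationarity, hidden regimes, dependent errors, minimax rate.

**AMS subject classification:** 62G08, 62C20, 62M10.

## 1 Introduction

We observe $(X_i,Y_i)$, $i=1,\dots,n$, where

$$Y_i=\phi(X_i)+\varepsilon_i,\qquad X_i=\varphi(\xi_i,Z_i).\tag{1}$$

The $X_i$ may be curves, $\xi$ is stationary, and the centered errors $\varepsilon_i$ are independent of the explanatory variables but may be dependent in time. The regime $Z_i\in\{1,\dots,m\}$ is not observed and need not be stationary. Our aim is to find how accurately $\phi$ can be estimated, and how much is lost by not knowing $Z$.

Model (1) was proposed for Internet measurements by Aspirot, Bertin and Perera [1]. Extending Masry [2], they proved the asymptotic normality of the Nadaraya-Watson estimator. Suppose that balls of radius $h$ have probability of order $h^d$, as in the fractal setting of [3], and that $\phi$ is $\beta$-Hölder. Put $s=\beta/d$. The normalization in [1] then corresponds to Stone's squared error $n^{-2s/(2s+1)}$ (cf. [4]), on which the regimes have no effect.

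For identically distributed explanatory variables, Yang [5] showed that, for a wide class of dependent errors, the minimax rate is the worse of the classical rate and a term determined by the errors alone. Kulik and Raimondo [6] showed that long memory does not affect the estimation of $\phi$ modulo constants. Linear ridge regression with correlated samples is analyzed in [7]. None of these works considers hidden regimes.

Given $X$, the law of $Y$ does not involve $Z$, so one might expect $Z$ to be irrelevant. We show that this is false, even for independent $\xi_i$. Let $\Omega$ be the covariance matrix of the errors. Under the assumptions of Section 3, and for slowly growing $m$, Theorem 1 shows that the minimax squared error is $n^{o(1)}M^{-2s}$, where

$$M^{2s+1}=\operatorname{tr}\big(\Omega+\lambda(M)I\big)^{-1},\qquad \lambda(M)=M^{-2s}\,(n/M)^{(1-4s)_+}.\tag{2}$$

When the regimes are observed, the factor $(n/M)^{(1-4s)_+}$ is absent. Theorem 2 solves (2) for a spectral density with a zero of order $2\kappa>1$ at the origin. For $s<1/4$, the resulting exponent lies strictly between Stone's and the one for observed regimes.

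The threshold $\beta=d/4$ is familiar from the estimation of real functionals (cf. [8], [9]). Here it appears in the estimation of the regression function itself.

The proofs borrow several ideas. The estimator removes confounded directions spectrally, in the spirit of [10], using Gram matrices with deleted diagonal as in [11]. The lower bound puts the same random perturbation in the regression function and in the design, as in [8]. It also uses the decomposition of a measure by a Gaussian observation (cf. [12]) and sigma-delta quantization [13]. Together these let a hidden regime sequence imitate a linear filter of the explanatory variables, which cancels the signal at the frequencies where the errors are small.

Section 2 contains preliminaries and Section 3 the assumptions and results. Section 4 applies them to differenced errors. The proofs are in Section 5.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Positive constants $c,C$ do not depend on $n$.

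### 2.1 Regular spaces

**Definition 1.** *A triple $(\mathcal D,\mu,\mathcal H)$ is regular in either of the following cases.*

*(i) $\mathcal D$ is a compact subset of a normed space, $\mu$ is a probability with $\mu(B(x,h))\asymp h^d$ for $x\in\mathcal D$ and $h\le1$, and $\mathcal H$ is a ball of $\beta$-Hölder functions, $0<\beta\le1$.*

*(ii) $\mathcal D=[0,1]^d$, $\mu$ is Lebesgue measure, and $\mathcal H$ is a ball of $\beta$-Hölder functions, $\beta>0$.*

An example of (i) is the *dyadic space* of curves $\sum_{l\ge1}2^{-l/d}x_l\psi_l$. Here the $\psi_l$ are orthonormal in a Hilbert space, and under $\mu$ the digits $x_l$ are independent fair signs.

We use three standard properties of regular triples.

**(G1)** There is an orthonormal basis $e_0=1,e_1,\dots$ of $L^2(\mu)$ such that, for every $K\ge1$ and $\phi=\sum\theta_ke_k\in\mathcal H$,
$$\sum_{k\le K}e_k^2\le CK,\qquad \sum_{k>K}\theta_k^2\le CK^{-2s}.$$

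**(G2)** For every $K$ there are functions $b_1,\dots,b_K$ with disjoint supports, $|b_k|\le1$, $\int b_k\,d\mu=0$ and $\int b_k^2\,d\mu\ge c/K$. The Hölder norm of $\sum\alpha_kb_k$ is at most $CK^s\max|\alpha_k|$.

**(G3)** For every $J$ there is a vector $\chi=(\chi_l)$ of $O(J)$ functions such that $|\chi(x)|=1$ and
$$\mu\{x':\langle\chi(x),\chi(x')\rangle\ne0\}\le C/J$$
for all $x$. The function $\langle\sigma,\chi\rangle$ is bounded by $C\max|\sigma_l|$ and has Hölder norm at most $CJ^s\max|\sigma_l|$.

For (G1), orthonormalize the piecewise constants on the nested cubes of [14] in case (i), and the piecewise polynomials on dyadic cubes in case (ii). For (G2), take weighted differences of two bumps of radius of order $K^{-1/d}$. For (G3), normalize the vector of bumps centered on a $J^{-1/d}$-net.

### 2.2 Critical dimensions

Let $0<\Omega\le CI$. For $\lambda>0$ put
$$W_\lambda=\lambda(\Omega+\lambda I)^{-1},\qquad N(\lambda)=\operatorname{tr}W_\lambda .$$
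Equation (2) is equivalent to
$$N(\lambda(M))=M\,(n/M)^{(1-4s)_+}.\tag{3}$$
The left side decreases with $M$ and the right side increases. There is therefore a unique solution $M_*\in(0,n)$, and we put $\lambda_*=\lambda(M_*)$.

Let $M_0$ be the solution of $N(M^{-2s})=M$. Then $M_*\le M_0$, with equality if $s\ge1/4$. Testing (2) at a small multiple of $n^{1/(2s+1)}$ shows that $M_*^{2s+1}\ge cn$.

### 2.3 Three known results

**Matrix sums** ([15], Theorem I). Let $S_i$ be independent centered $d_1\times d_2$ matrices. Define their variance by $v=\max(\|\sum ES_iS_i^T\|,\|\sum ES_i^TS_i\|)$. Then
$$E\Big\|\sum S_i\Big\|^2\le C\log^2(d_1+d_2)\,\Big(v+E\max_i\|S_i\|^2\Big).\tag{4}$$

**Decoupling** [16]. For independent $X_i$, an independent copy $(X'_i)$ and matrix-valued functions $g_{ij}$,
$$E\Big\|\sum_{i\ne j}g_{ij}(X_i,X_j)\Big\|^2\le C\,E\Big\|\sum_{i\ne j}g_{ij}(X_i,X_j')\Big\|^2.\tag{5}$$

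**Sigma-delta quantization** [13]. Let $(\Delta u)_i=u_i-u_{i-1}$. For every integer $r\ge1$ and every sequence with $|v_i|\le1/2$, there are signs $q_i$ and numbers $u_i$, zero for $i\le0$, such that
$$v_i-q_i=(\Delta^ru)_i,\qquad |u_i|\le C_r\qquad(i\ge1).\tag{6}$$

## 3 Results

### 3.1 Assumptions

$(A_1)$ The triple $(\mathcal D,\mu,\mathcal H)$ is regular and $\phi\in\mathcal H$.

$(A_2)$ The sequence $Z\in\{1,\dots,m\}^n$ is fixed and arbitrary. The $X_i$ are independent, and $X_i$ has density $p_{Z_i}$ with respect to $\mu$. The unknown densities $p_1,\dots,p_m$ take values in $[1/2,2]$.

$(A_3)$ The vector $\varepsilon$ is independent of $X$ and has law $N(0,\Omega)$, where $n^{-C}I\le\Omega\le CI$.

$(A_4)$ $\max_i(W_{\lambda_*})_{ii}\le CN(\lambda_*)/n$.

As in [6], we estimate $\phi$ modulo constants. The loss is
$$L(\widehat\phi,\phi)=\min_{t\in\mathbb R}\int(\widehat\phi-\phi-t)^2d\mu .$$
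Let $R_n(m)$ be the infimum of the numbers $r$ such that some, possibly randomized, estimator satisfies $P(L>r)\le1/2$ for all $\phi$, $Z$ and $p_1,\dots,p_m$. The estimator may use $(\mathcal D,\mu,\mathcal H)$, $m$ and $\Omega$. Define $R_n^{\rm obs}(m)$ in the same way for estimators that may also use $Z$.

**Remarks on the assumptions:**

- $(A_2)$ describes (1) with independent $\xi_i$. This is stronger than the weak dependence allowed in [1], but no regularity of $Z$ is required. A random $Z$ independent of $(\xi,\varepsilon)$ is covered by conditioning.
- $(A_4)$ says that no time point is much more informative than the average. It holds for every circulant $\Omega$ and for the errors of Theorem 2.
- The upper bounds hold with probability tending to one, and need only centered errors with covariance at most $\Omega$. For $s<1/4$ they also hold for the ordinary $L^2(\mu)$ loss.

### 3.2 Minimax rates

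The case of observed regimes serves as a benchmark.

**Proposition 1.** *Under $(A_1)$–$(A_3)$, if $m=n^{o(1)}$, then $R_n^{\rm obs}(m)=n^{o(1)}M_0^{-2s}$.*

**Theorem 1.** *Assume $(A_1)$–$(A_4)$.*

*(a) If $m=n^{o(1)}$, then $R_n(m)\le n^{o(1)}M_*^{-2s}$.*

*(b) For every $\eta>0$ there is a fixed integer $m$ such that $R_n(m)\ge n^{-\eta}M_*^{-2s}$ for all large $n$. If $s\ge1/4$, one can take $m=1$.*

*In particular, $R_n(m)=n^{o(1)}M_*^{-2s}$ whenever $m\to\infty$ and $m=n^{o(1)}$.*

**Theorem 2.** *Assume $(A_1)$, $(A_2)$ and $m=n^{o(1)}$. Let the errors be centered, stationary, Gaussian and independent of $X$, with spectral density $f(\omega)\asymp|\omega|^{2\kappa}$ on $[-\pi,\pi]$, where $\kappa>1/2$. Put*
$$\gamma_0=\frac{s\kappa}{s+\kappa},\qquad \gamma_*=s\,\frac{1+8\kappa s-4s}{1+8\kappa s-2s}.$$
*Then $R_n^{\rm obs}(m)=n^{-2\gamma_0+o(1)}$, and the following hold.*

*(a) If $s\ge1/4$, then $R_n(m)=n^{-2\gamma_0+o(1)}$.*

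*(b) If $s<1/4$, then $R_n(m)\le n^{-2\gamma_*+o(1)}$. Equality holds if $m\to\infty$. On the dyadic space it holds for every $m\ge4$.*

*(c) If $s<1/4$, there is $c>0$ such that $R_n(2)\ge n^{-2\gamma_0+c}$ for all large $n$.*

For $s<1/4$ we have $s/(2s+1)<\gamma_*<\gamma_0$; the second inequality is equivalent to $(2\kappa-1)(1-4s)>0$. In this range, we determine the exact exponent for a fixed $m\ge2$ only in the dyadic case of (b).

## 4 Application to differenced errors

Suppose that each response is the difference of two consecutive time stamps, such as a packet interarrival time, and that the stamps carry independent, identically distributed Gaussian errors. Then $f(\omega)$ is proportional to $|1-e^{i\omega}|^2$, and Theorem 2 applies with $\kappa=1$. For $s<1/4$ and slowly growing $m$, the squared errors are as follows, up to $n^{o(1)}$.

| Classical rate | Minimax, regimes hidden | Minimax, regimes observed |
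|---|---|---|
| $n^{-2s/(1+2s)}$ | $n^{-2s(1+4s)/(1+6s)}$ | $n^{-2s/(1+s)}$ |

Thus the classical rate can be improved whatever the regime sequence is. Recording the regime improves it again, although the regime has no effect on $Y$ once $X$ is known. For functional data as in Definition 1(i), the condition $s<1/4$ holds whenever $d>4$.

## 5 Proof of the proposition and theorems

We write $V\prec v$ if, for every $\eta>0$, $P(|V|>n^\eta v)\to0$ uniformly over the model. In the upper bounds, powers of $m$ and $\log n$ are absorbed in this notation.

### 5.1 Two lemmas on random matrices

Let $\Phi_K=(e_1,\dots,e_K)^T$, $\bar x_i=E\Phi_K(X_i)$ and $x_i=\Phi_K(X_i)-\bar x_i$. By $(A_2)$, (G1) and Bessel's inequality,
$$|\bar x_i|\le1,\qquad |x_i|^2\le CK,\qquad \tfrac12I\le\operatorname{Cov}x_i\le2I .$$
The vectors $\bar x_i$ take at most $m$ values. In this subsection, sums run over a fixed set $\mathcal I\subset\{1,\dots,n\}$.

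**Lemma 1.** *Let $1\le p\le n$ and $K\le n^2$. Let $t_i$ be fixed vectors of dimension at most $n$, with $\sum t_it_i^T\le I$ and $\sum|t_i|^2\le p$. Put $A=\sum t_ix_i^T$. The following bounds hold in root mean square, up to a power of $\log n$:*

*1) $\|A\|\lesssim\sqrt{p+K}$;*

*2) $\|A^TA-EA^TA\|\lesssim K+\sqrt{pK}$;*

*3) if $|t_i|^2\le p/n$ and $K\le n^2/p$, then $\|\sum_{i\ne j}\langle x_i,x_j\rangle t_it_j^T\|\lesssim p+\sqrt{pK}$.*

*Proof.* The sum $A$ has variance at most $C(p+K)$ and terms of norm at most $C\sqrt K$. So (4) gives 1). Note also that $E\|A\|_F^2\le CpK$. Below, primes denote independent copies.

For 2), the diagonal part $\sum|t_i|^2(x_ix_i^T-\operatorname{Cov}x_i)$ has variance at most $CpK$ and terms bounded by $CK$. By (5), the other part may be replaced by
$$A^TA'-\sum|t_i|^2x_ix_i'^T.$$
The last sum satisfies the same bounds as the diagonal part. Given $A'$, the sum $A^TA'=\sum x_i(A'^Tt_i)^T$ has variance at most $CK\|A'\|^2$ and terms bounded by $C\sqrt K\|A'\|$. Apply (4) and 1).

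For 3), note that $Kp/n\le\sqrt{pK}$. By (5) it suffices to bound
$$AA'^T-\sum\langle x_i,x_i'\rangle t_it_i^T.$$
The last sum has variance at most $CK$ and terms bounded by $CKp/n$. Given $A'$, the sum $AA'^T=\sum t_i(A'x_i)^T$ has variance at most $C\|A'\|_F^2+Cp\|A'\|^2$. Its terms are bounded by $\sqrt{p/n}\,\max_i|A'x_i|$.

Given $(x_i)$, apply (4) to the block-diagonal matrix with blocks $A'x_i=\sum_jt_j\langle x_j',x_i\rangle$. Its variance is at most $CpK$ and its terms are bounded by $CK\sqrt{p/n}$. Hence
$$\sqrt{p/n}\,\max_i|A'x_i|\lesssim\sqrt{pK}+Kp/n,$$
and 3) follows from (4). □

The next lemma removes the effect of the regimes without estimating $Z$.

**Lemma 2.** *Let $1\le p\le n$. Let $U$ be a matrix with columns $t_1,\dots,t_n$ and at most $n$ rows, independent of $(X_i)_{i\in\mathcal I}$, with $\|U\|\le1$. Suppose that $U=U'+U''$, where $\|U'\|\prec1$, the largest squared column norm of $U'$ is $\prec p/n$, and $\|U''\|_F\prec1$. For each power of two $K\le n^2/p$, put*
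$$H_K=\sum_{i\ne j}\langle\Phi_K(X_i),\Phi_K(X_j)\rangle\,t_it_j^T,\qquad D_K=\sum_it_i\bar x_i^T .$$
*Let $Q$ be an orthogonal projection that annihilates eigenvectors for the $m$ largest eigenvalues of each $H_K$. Then, simultaneously in $K$,*
$$\|QD_K\|^2\prec p+\sqrt{pK}.$$

*Proof.* Condition on $U$ and drop the index $K$. Let $\Gamma_{ij}=\langle x_i,x_j\rangle$ for distinct $i,j\in\mathcal I$, and $\Gamma_{ij}=0$ otherwise. With $A=\sum t_ix_i^T$,
$$H=DD^T+AD^T+DA^T+U\Gamma U^T-\sum_i\big(2\langle x_i,\bar x_i\rangle+|\bar x_i|^2\big)t_it_i^T .$$
The last sum has norm at most $C\sqrt K$. After rescaling, Lemma 1 gives $\|U'\Gamma U'^T\|\prec p+\sqrt{pK}$.

The entries $\Gamma_{ij}$, $i<j$, are centered and uncorrelated, with variance at most $4K$. Thus
$$E\|U''\Gamma U^T\|_F^2\le CK\|U''\|_F^2\|U\|_F^2\prec Kp,$$
and the same bound holds for $U'\Gamma U''^T$.

Let $\Pi$ project on the span of the $\bar x_i$. Then $AD^T=A\Pi D^T$, and $E\|A\Pi\|_F^2\le2m\|U\|_F^2\prec p$. Moreover,
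$$\pm(AD^T+DA^T)\le\tfrac12DD^T+2\|A\Pi\|^2I.$$
Altogether,
$$\tfrac12DD^T-bI\le H\le\tfrac32DD^T+bI,\qquad b\prec p+\sqrt{pK}.$$
By Markov's inequality, this holds simultaneously for the $O(\log n)$ values of $K$.

Since $D$ has rank at most $m$, the $(m+1)$-th largest eigenvalue of $H$ is at most $b$. Hence $QHQ\le bI$, and $QDD^TQ\le4bI$. □

### 5.2 Proof of Theorem 1(a)

Put $\lambda=\lambda_*$, $W=W_\lambda$, $N=N(\lambda)\ge M_*$ and $T=W^{1/2}$. Then $T\Omega T\le\lambda I$. Fix a small $a>0$, and let $M$ be the largest power of two not exceeding $n^{-a}M_*$. We construct an estimator with $L\prec M^{-2s}$. This suffices because $a$ is arbitrary.

**Step 1: splitting the design.** Split the indices into $\mathcal I_1,\mathcal I_2$ by independent fair coins. Let $\Phi$ be the $n\times M$ matrix $(e_k(X_i))_{1\le k\le M}$, and let $\bar\Phi=(Ee_k(X_i))_{k\ge1}$. A superscript $(l)$ means that the rows outside $\mathcal I_l$ are set to zero. Second moments with respect to the coins give, with probability tending to one,
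$$\sum_{i\in\mathcal I_1}W_{ii}\ge N/3,\qquad \|T(\bar\Phi^{(1)}-\bar\Phi^{(2)})\|_F^2\prec N.\tag{7}$$

Condition on the coins. Put $B_1=T\Phi^{(1)}$ and $A=B_1-EB_1$. Let $\mathcal V$ be a subspace of dimension $O(M)$ determined by $(X_i)_{i\in\mathcal I_2}$. We claim that, with probability tending to one,
$$\operatorname{dist}(B_1u,\mathcal V)^2\ge N|u|^2/8\quad\text{for all }u.\tag{8}$$
Enlarge $\mathcal V$ by the range of $EB_1$, whose dimension is at most $m$. We have $EA^TA\ge(N/6)I$. Lemma 1 gives
$$\|A^TA-EA^TA\|\prec\sqrt{NM},\qquad \|\Pi_{\mathcal V}A\|^2\prec M,$$
where $\Pi_{\mathcal V}$ is the projection on $\mathcal V$. Since $M\le n^{-a}N$, (8) follows.

**Step 2: compressing the responses.** If $s\ge1/4$, put $U=T$ and $p=N$. By $(A_4)$, Lemma 2 applies with $U''=0$.

If $s<1/4$, put
$$S=(B_1^TB_1)^{1/2},\qquad U=S^{-1}B_1^TT,\qquad p=M.$$
By (8), $S\ge\sqrt{N/8}\,I$. Let $U'=S^{-1}A^TT$. Lemma 1 gives $\|U'\|\prec1$.

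The $i$-th column of $A^TT$ is $\sum_{j\in\mathcal I_1}W_{ij}x_j$, and $\sum_jW_{ij}^2\le W_{ii}\le CN/n$. By the bounded differences inequality, the largest squared norm of these columns is $\prec MN/n$. For $U'$ it is therefore $\prec M/n$. Finally, $U''=U-U'$ has rank at most $m$ and norm $\prec1$. So Lemma 2 applies again.

In both cases $U=VT$ with $\|V\|\le1$. Use Lemma 2 with $\mathcal I=\mathcal I_2$, and let $Q$ be the projection whose kernel is spanned by the eigenvectors in that lemma and by $U\mathbf 1$. This kernel has dimension $k=O(m\log n)$. With
$$B=QU\Phi,\qquad\theta=(\theta_1,\dots,\theta_M)^T,\qquad v=\sum_{l>M}\theta_le_l,$$
we have
$$QUY=B\theta+QUv(X)+QU\varepsilon.\tag{9}$$

**Step 3: the approximation error.** The centered part of $v(X)$ satisfies
$$E|T(v(X)-Ev(X))|^2\le CNM^{-2s}.$$
For its mean, write $\bar\Phi=2\bar\Phi^{(2)}+(\bar\Phi^{(1)}-\bar\Phi^{(2)})$ and use (7) on the second term.

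For the first term, split the coefficients of $v$ into dyadic blocks $(K/2,K]$ with $M<K\le n^2/p$, and a tail. Use (G1) with Lemma 2 on the blocks, and with $\|\bar\Phi^{(2)}\|\le\sqrt n$ on the tail. Since $K^{1/2-2s}$ is monotone, we obtain
$$|QUv(X)|^2\prec NM^{-2s}+n(p/n^2)^{2s}.$$
If $s<1/4$, the last term is at most $n(M_*/n^2)^{2s}=NM_*^{-2s}$, by (3). If $s\ge1/4$, it equals $N^{1-2s}(n/N)^{1-4s}\le NM_*^{-2s}$. Hence
$$|QUv(X)|^2\prec NM^{-2s}.\tag{10}$$

**Step 4: the estimator.** Let $\mathcal E$ be the span of the right singular vectors of $B$ whose singular values are less than $\sqrt N/4$. With probability tending to one, the following hold.

- If $s\ge1/4$, then $\mathcal E=\{0\}$. This is (8) with $\mathcal V=\ker Q+\operatorname{range}(T\Phi^{(2)})$.
- If $s<1/4$, then $\dim\mathcal E\le k$. Indeed, $B=QS+QU\Phi^{(2)}$, and $\|QU\Phi^{(2)}\|^2\prec M$ by Lemmas 1 and 2. So $|Bu|\ge\sqrt N|u|/4$ on $S^{-1}(\operatorname{range}Q)$, which has codimension $k$.

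Estimate the component of $\theta$ in $\mathcal E^\perp$ by applying to (9) the pseudo-inverse of $B$ truncated to the singular values at least $\sqrt N/4$. By (10), the term $v$ contributes a squared error $\prec M^{-2s}$. Given the design, the noise contributes a mean squared error of at most
$$16\lambda M/N\le16M_*^{-2s}.$$

If $s<1/4$, estimate the component in $\mathcal E$ from the ordinary least squares fit of $Y$ on $e_0,\dots,e_{K_0}$, where $K_0=\lfloor n^{1-a}\rfloor\ge M$. By (4), the Gram matrix of this fit exceeds $(n/4)I$ with probability tending to one. The omitted coefficients thus cause a squared error $\prec K_0^{-2s}$. The noise in the fitted coefficients has conditional covariance at most $(C/n)I$. As $\mathcal E$ depends only on the design and the coins, the squared error on $\mathcal E$ is
$$\prec K_0^{-2s}+k/n\prec M^{-2s}.$$
The same bound holds for the fitted constant term.

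Adding the two components and using (G1) gives $L\prec M^{-2s}$. □

### 5.3 Proof of Proposition 1

For the upper bound, repeat Subsection 5.2 with $M_0$ in place of $M_*$, $\lambda=M_0^{-2s}$ and $U=T$. Let the kernel of $Q$ be spanned by the $m$ vectors $T(1_{\{Z_i=l\}})_i$. Then $QU\bar\Phi=0$, so (10) holds without Lemma 2. Also $\mathcal E=\{0\}$ by (8). Neither step uses $(A_4)$.

For the lower bound, let every $X_i$ have law $\mu$. Put
$$K=\lceil M_0\log n\rceil,\qquad\delta=K^{-s}/\log n,\qquad\phi=\delta\sum\alpha_kb_k,\qquad\alpha\sim N(0,I_K).$$
Then $\phi\in\mathcal H$ with probability tending to one. With $G=(b_k(X_i))$, the posterior law of $\alpha$ is Gaussian with covariance $\Sigma\le I$, and
$$K-\operatorname{tr}\Sigma=n-\operatorname{tr}\big[\Omega(\Omega+\delta^2GG^T)^{-1}\big].$$
The right side is concave and increasing in $GG^T$, and $EGG^T\le I$. Its mean is therefore at most $N(\delta^2)\le M_0=o(K)$.

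For any estimator, $|\widehat\alpha-\alpha|^2$ has posterior mean at least $\operatorname{tr}\Sigma$, and posterior variance at most four times that mean. So it exceeds $K/2$ with probability tending to one. By (G2), $L\ge c\delta^2$ with probability tending to one. □

This also proves Theorem 1(b) for $s\ge1/4$.

### 5.4 A prior under which the regimes cancel the signal

Let $n^c\le M\le n$ and $\lambda\ge M^{-2s}$ satisfy $\operatorname{tr}(\Omega+\lambda I)^{-1}=M^{2s+1}$. Write $W=W_\lambda$ and $N=N(\lambda)$. Fix a small $a>0$ and take
$$K\asymp M,\qquad J\asymp n^{2+5a}/M,\qquad\tau=J^{-s}/\log n,\qquad\zeta_0=1/\log n.$$
Let $\rho\in(0,1]$, and let $\delta$ satisfy
$$\delta=o(M^{-s}),\qquad \tau^2K/J=o(\delta^2).\tag{11}$$

We define a law $P$ in four steps.

1. Draw independent fair signs $\alpha_k$ and an independent standard Gaussian vector $\sigma$. Put
$$h=\sum_{k\le K}\alpha_kb_k,\qquad F=\langle\sigma,\chi\rangle,\qquad\phi=\tau F-\delta h.$$

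2. Given $\alpha$, and independently of $\sigma$, draw independent $y_i$ with the law of $\rho h(X)+g$, where $X\sim\mu$ and $g\sim N(0,1)$ are independent. The conditional density of this $X$ given $y$ is
$$\pi(x|y)\propto e^{\rho yh(x)-\rho^2h(x)^2/2}.$$

3. Put $w=\frac{\delta}{\rho\tau}Wy$. Let $\zeta=\zeta(y)\in[-\zeta_0,\zeta_0]^n$ be an approximation of $w$, to be chosen later, such that
$$\tau^2E\big[(\zeta-w)^T\Omega^{-1}(\zeta-w)\big]=o(M).\tag{12}$$

4. Given $(\alpha,\sigma,y)$, draw the $X_i$ independently with densities
$$\pi_i(x)=\pi(x|y_i)\,e^{\zeta_iF(x)-\zeta_i^2/2}/\Lambda_i,\tag{13}$$
where $\Lambda_i$ is the normalizing constant. Put $Y=\phi(X)+\varepsilon$.

With probability tending to one, $\max|\sigma_l|$ and $\max|y_i|$ are at most $C\sqrt{\log n}$. On this event $\phi\in\mathcal H$ for large $n$.

**Lemma 3.** *Under (11) and (12), every estimator satisfies $P(L\ge c\delta^2)\to1$.*

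*Proof.* We construct a law $P_0$ under which $(X,Y)$ is independent of $\alpha$, and whose Kullback–Leibler divergence from $P$ satisfies $\mathrm{KL}(P\|P_0)=o(M)$.

Let $\mathcal C$ be the set of indices $i$ such that $\langle\chi(X_i),\chi(X_j)\rangle\ne0$ for some $j\ne i$. Let $I_{\mathcal C}$ be the corresponding coordinate projection, and write $\mathbf h=(h(X_i))_i$. Define
$$g=y-\rho\mathbf h,\qquad\sigma^\circ=\sigma-\sum_{i\notin\mathcal C}\zeta_i\chi(X_i),\qquad \nu=\tau\big(\langle\sigma^\circ,\chi(X_i)\rangle\big)_i+\frac\delta\rho Wg .$$
Under $P_0$, let $\alpha,X,g,\sigma^\circ$ be independent, with $\alpha$ uniform, $X\sim\mu^{\otimes n}$, and $g,\sigma^\circ$ standard Gaussian. These variables determine $y$, and then $\sigma$. Given them, let $Y\sim N(\nu,\Omega+I_{\mathcal C})$. Then $(X,Y)$ is independent of $\alpha$.

*The divergence for $(\alpha,\sigma,y,X)$.* The vectors $\chi(X_i)$, $i\notin\mathcal C$, are orthonormal. By Bayes' formula, the log-likelihood ratio of these variables is
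$$\sum_{i\in\mathcal C}\big(\zeta_iF(X_i)-\zeta_i^2/2\big)-\sum_{i=1}^n\log\Lambda_i.\tag{14}$$
Under $P$, $F(x)$ is standard Gaussian and independent of $(\alpha,y)$. Also $\pi(x|y_i)\le Ce^{2|y_i|}$. Jensen's inequality shows that every moment of $\Lambda_i^{-1}$ is bounded. So is every moment of $\pi_i(x)$, uniformly in $x$. Summing over pairs of indices and using (G3),
$$E\sum_{i\in\mathcal C}(1+|F(X_i)|)\le Cn^2/J\le Cn^{-5a}M.\tag{15}$$
Next, $E\Lambda_i=1$, and $\operatorname{Var}\Lambda_i\le C/J$ by (G3). Hence
$$-E\log\Lambda_i\le E\big[(1-\Lambda_i)/\Lambda_i\big]\le CJ^{-1/2}.$$
As $nJ^{-1/2}\le C\sqrt M$, the mean of (14) is $o(M)$.

*The divergence for $Y$.* Since $\tau w=\delta W\mathbf h+(\delta/\rho)Wg$,
$$\phi(X)-\nu=-\delta(I-W)\mathbf h+\tau(\zeta-w)-\tau I_{\mathcal C}\zeta .$$
We have
$$(I-W)\Omega^{-1}(I-W)\le(\Omega+\lambda I)^{-1},\qquad I_{\mathcal C}(\Omega+I_{\mathcal C})^{-1}I_{\mathcal C}\le I_{\mathcal C}.$$
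By $(A_3)$, $\log\det(I+\Omega^{-1}I_{\mathcal C})\le C|\mathcal C|\log n$. The conditional divergence between the two Gaussian laws of $Y$ is therefore at most a constant times
$$|\mathcal C|\log n+\tau^2(\zeta-w)^T\Omega^{-1}(\zeta-w)+\delta^2\mathbf h^T(\Omega+\lambda I)^{-1}\mathbf h.\tag{16}$$
The first two terms have mean $o(M)$, by (15) and (12).

Under $P_0$, the coordinates of $\mathbf h$ are independent, centered and bounded by $1$. For $0\le A\le I/4$, Gaussian linearization and Hoeffding's lemma give
$$E_0e^{\mathbf h^TA\mathbf h}\le\det(I-2A)^{-1/2}\le e^{2\operatorname{tr}A}.\tag{17}$$
The matrix $A=\delta^2(\Omega+\lambda I)^{-1}$ has norm $o(1)$ and trace $o(M)$. Apply the entropy inequality $EV\le\mathrm{KL}+\log E_0e^V$ to the laws of $(\alpha,\sigma,y,X)$. It shows that the last term of (16) also has mean $o(M)$. Thus $\mathrm{KL}(P\|P_0)=o(M)$.

*Conclusion.* Under $P_0$, any estimator of $\alpha$ makes at most $K/4$ sign errors with probability at most $e^{-K/8}$. Under $P$, this probability is then at most $8(\mathrm{KL}(P\|P_0)+\log2)/K$, which tends to zero.

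Let $\Pi$ be the projection in $L^2(\mu)$ on the span of the $b_k$; it annihilates constants. By (G3), the covariance operator of $F$ has norm at most $C/J$. So
$$E\int(\tau\Pi F)^2d\mu\le C\tau^2K/J=o(\delta^2).$$
Given $\widehat\phi$, estimate $\alpha_k$ by the sign of $-\int\widehat\phi\,b_k\,d\mu$. If at least $K/4$ signs are wrong, (G2) gives $\int(\Pi\widehat\phi+\delta h)^2d\mu\ge c\delta^2$. The triangle inequality finishes the proof. □

### 5.5 Proof of Theorem 1(b)

Let $s<1/4$. In Subsection 5.4 take
$$M=M_*,\qquad\lambda=\lambda_*,\qquad\rho=n^{-a},\qquad\delta=n^{-2a}\tau\sqrt{n/N}.$$
By (3), $N=M^{4s}n^{1-4s}$. Hence $\delta\asymp n^{-2a-5as}M^{-s}/\log n$. Also $\delta^2\ge n^{-4a}\tau^2$ and $K/J\le Cn^{-5a}$. So (11) holds.

Now $w=n^{-a}\sqrt{n/N}\,Wy$. By $(A_4)$, each $w_i$ is sub-Gaussian with variance parameter at most $Cn^{-2a}$. The event
$$\mathcal B=\{\max_i|w_i|>n^{-a}\log n\}$$
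thus has probability smaller than any power of $1/n$. Put $\zeta=w$ outside $\mathcal B$ and $\zeta=0$ on $\mathcal B$. Then (12) follows from $\Omega\ge n^{-C}I$ and the Cauchy–Schwarz inequality.

It remains to realize (13) with finitely many regimes. Fix $(\alpha,\sigma,y)$ such that $\max|\sigma_l|$ and $\max|y_i|$ are at most $C\sqrt{\log n}$. The density $\pi_i$ is the normalization of
$$e^{uh+tF-\rho^2h^2/2}$$
at $(u,t)=(\rho y_i,\zeta_i)$, and $|u|+|t|\le Cn^{-a}\log n$.

Expand this normalized density in $(u,t)$ about $0$, up to total degree $r=\lceil1/a\rceil$. Its derivatives up to order $r+1$ are bounded by powers of $\log n$ in this range. So the remainder is uniformly $o(1/n)$. The Taylor polynomial has the form
$$\pi_0+\sum_{l=1}^qc_{il}f_l .$$
Here $q$ depends only on $a$, $\pi_0=1+o(1)$ is a density, and $\max|c_{il}|=o(1)$. The functions $f_l$ do not depend on $i$, and satisfy $|f_l|\le1$ and $\int f_l\,d\mu=0$.

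Fix a simplex in $\mathbb R^q$ that contains $0$ in its interior and whose vertices have $\ell^1$ norm at most $1/4$. Its vertices define $m=q+1$ densities with values in $[1/2,2]$. For large $n$, every Taylor polynomial is a convex combination of them.

Therefore, up to $o(1)$ in total variation, the conditional law of the data is a mixture over $Z$ of laws satisfying $(A_1)$–$(A_3)$. Lemma 3 gives
$$R_n(m)\ge c\delta^2\ge n^{-8a}M_*^{-2s}$$
for large $n$. Since $a$ is arbitrary, (b) follows. The last assertion of the theorem follows because $R_n(m)$ is non-decreasing in $m$. □

### 5.6 Proof of Theorem 2

**Solving the rate equations.** Normalize $f$ so that $v^T\Omega v=\frac1{2\pi}\int|\widehat v|^2f$. For a unit vector, $|\widehat v|^2\le n$. So at most a fraction $1/\pi$ of its spectral mass lies in $|\omega|\le1/n$. Hence $\Omega\ge cn^{-2\kappa}I$, and $(A_3)$ holds.

Put $\ell=\lambda^{-1/(2\kappa)}$ and suppose $1\le\ell\le n/4$. We have
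$$[(\Omega+\lambda I)^{-1}]_{ii}=\max_{v\ne0}\frac{v_i^2}{v^T(\Omega+\lambda I)v}\le\frac1{2\pi}\int\frac{d\omega}{f+\lambda}\le C\ell^{2\kappa-1}.$$
For $\ell<i\le n-\ell$, take $v_j=g((j-i)/\ell)$, where $g$ is smooth, supported in $[-1,1]$, and $g(0)=1$. For every $q$, $|\widehat v(\omega)|\le C_q\ell(1+\ell|\omega|)^{-q}$. This gives the reverse bound $c\ell^{2\kappa-1}$. Thus
$$\operatorname{tr}(\Omega+\lambda I)^{-1}\asymp n\lambda^{1/(2\kappa)-1},\qquad \max_i(W_\lambda)_{ii}\le CN(\lambda)/n.\tag{18}$$
Substitution and monotonicity give $M_0\asymp n^{\gamma_0/s}$ and, for $s<1/4$, $M_*\asymp n^{\gamma_*/s}$. At these values $1\ll\ell\ll n$, as required. So $(A_4)$ holds.

Proposition 1 and Theorem 1 now give every assertion except (c) and the dyadic case of (b). From now on $s<1/4$.

**Two values of $\zeta_i$ suffice.** In Subsection 5.4, suppose that $M^{2s+1}\ge cn$. Suppose also that $\max|w_i|\le\zeta_0/2$ outside an event whose probability is smaller than any power of $1/n$. On that event put $\zeta_i=\zeta_0$.

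Outside it, apply (6) to $w/\zeta_0$ with $r=\lceil\kappa\rceil$. This gives $\zeta\in\{\pm\zeta_0\}^n$ such that $w-\zeta$ is the restriction to $\{1,\dots,n\}$ of $\zeta_0\Delta^ru$. We may take $u$ supported on $\{1,\dots,n\}$, so that $|u|^2\le Cn$.

Since $|1-e^{i\omega}|^{2r}\le Cf(\omega)$, Parseval's identity gives
$$\langle v,\Delta^ru\rangle^2\le C|u|^2\,v^T\Omega v$$
for every $v$ supported on $\{1,\dots,n\}$. Consequently
$$\tau^2(\zeta-w)^T\Omega^{-1}(\zeta-w)\le C\tau^2n=o(nM^{-2s})=o(M).$$
The exceptional event contributes $o(1)$ to the expectation, as in Subsection 5.5. So (12) holds.

**Four regimes on the dyadic space.** Use the parameters of Subsection 5.5, with $K=2^k$, $J=2^j$ and the two-valued $\zeta$ just constructed. Take as the functions in (G2) the indicators of the values of $(x_1,\dots,x_k)$, multiplied by $x_{k+1}$. Take as the functions in (G3) the indicators of the values of $(x_1,\dots,x_k,x_{k+2},\dots,x_{j+1})$.

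Then $h=\pm1$, and $h$ and $F$ are independent under $\mu$. So (13) becomes
$$\pi_i=\big(1+\tanh(\rho y_i)\,h\big)\,\frac{e^{\zeta_iF}}{\int e^{\zeta_iF}d\mu}.$$
With probability tending to one, every $\pi_i$ is a convex combination of the four densities
$$\big(1+z\,h/4\big)\,\frac{e^{z'\zeta_0F}}{\int e^{z'\zeta_0F}d\mu},\qquad z,z'\in\{\pm1\},$$
and these take values in $[1/2,2]$. Lemma 3 gives $R_n(4)\ge n^{-8a}M_*^{-2s}$ for every small $a>0$ and all large $n$. This completes (b).

**Two regimes on any regular space.** Take $M=n^{-a}M_0$, and choose $\lambda$ so that $\operatorname{tr}(\Omega+\lambda I)^{-1}=M^{2s+1}$. For small $a$, (18) shows that this is possible, with
$$M^{2s+1}\ge n,\qquad\lambda\ge M^{-2s},\qquad M\le N\le n^{O(a)}M_0.$$
Put $\delta=M^{-s}/\log n$ and $\rho^2=M/(N\log n)$. Then (11) holds.

Modify the prior as follows: let $y\sim N(0,I)$, replace $\pi(x|y)$ by $1$, and put $w=\frac\delta{\rho\tau}W^{1/2}y$. By (18),
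$$\operatorname{Var}w_i\le\frac{C\delta^2N}{\rho^2\tau^2n}\le n^{O(a)}(M_0/n)^{1-4s}.$$
For small $a$, this is at most a negative power of $n$. The two-valued choice of $\zeta$ therefore satisfies (12). Now (13) consists of just two densities, proportional to $e^{\pm\zeta_0F}$. With probability tending to one, they take values in $[1/2,2]$.

In the proof of Lemma 3, set $g=y-\rho W^{1/2}\mathbf h$, and replace $Wg$ by $W^{1/2}g$ in $\nu$. The expression for $\phi(X)-\nu$ is unchanged. The ratio (14) acquires the additional term
$$V=-\rho\,y^TW^{1/2}\mathbf h+\tfrac12\rho^2\,\mathbf h^TW\mathbf h .$$
Let $P_0'$ be the law of $(\alpha,\sigma,y,X)$ defined like $P_0$, but with $y$ in place of $g$ as the independent standard Gaussian vector. The log-likelihood ratio of $P$ to $P_0'$ is (14), which has mean $o(M)$. The entropy inequality, integration in $y$, and (17) give
$$EV\le o(M)+\log E_0'e^{\rho^2\mathbf h^TW\mathbf h}\le o(M)+2\rho^2N=o(M).$$
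The rest of the proof of Lemma 3 applies as written. Hence
$$R_n(2)\ge c\delta^2\ge c\,n^{2sa-2\gamma_0}/\log^2n,$$
which proves (c). □
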